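\documentclass[a4paper,12pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
\Large\bf
When does a bias-reducing penalty remove the bias to all orders?
A classification for exponential families
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\small

{\bf Abstract.}
A penalty chosen to remove the $O(n^{-1})$ bias of a plug-in
estimator sometimes removes every higher-order term as well.
In an exponential family, this is shown to happen for an analytic
estimand exactly when it has a mean value property on
Kullback--Leibler balls. All one-dimensional instances are
determined: the mean, exponentials of a normal mean, and the
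reciprocal of the distance from the mean to a real zero of a
quadratic variance function. The proof uses the Ax--Schanuel
theorem. In higher dimensions, all pairs of a family and a penalty
are determined for which second-order unbiasedness implies
third-order unbiasedness. There are three types, and in each of
them it implies unbiasedness to all orders. For any other
two-dimensional pair, the third-order unbiased estimands form a
space of dimension at most six.

\smallskip

{\it Key Words.}
Ax--Schanuel theorem, bias reduction, information geometry,
mean value property, plug-in estimator, quadratic variance function

\smallskip

2020 {\it Mathematics Subject Classification Numbers.}
Primary 62F12; Secondary 62B11, 62E10

\normalsize

\section{Introduction}
\label{sect:intr}

Let $M=\{p(\cdot;\xi):\xi\in\Xi\}$ be a $d$-dimensional exponential
family with densities
\[
  p(x;\xi)=\exp\{\xi\cdot x-\psi(\xi)\}
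\]
relative to a measure on $\mathbb{R}^d$ that is not concentrated
on a hyperplane. Here, $\Xi$ is any open convex set on which $\psi$
is finite. The expectation parameter is $\eta=\nabla\psi(\xi)$, and
$\bar{x}=T/n$ denotes the mean of $n$ independent observations.

An {\it estimand} is a function $f\in C^\infty(\Xi)$. A {\it penalty}
is a function $\tilde{l}\in C^\infty(\Xi)$ that depends neither on
the data nor on $n$. Adding it to the log-likelihood gives the
estimating equation
\begin{equation}\label{score}
  \bar{x}=\eta(\hat{\xi})-n^{-1}a(\hat{\xi}), \qquad
  a:=\nabla\tilde{l},
\end{equation}
whose consistent root defines the {\it plug-in estimator}
$f(\hat{\xi})$.

Firth \cite{Fir93} showed that the logarithm of the Jeffreys prior,
used as a penalty, removes the $O(n^{-1})$ bias of $\hat{\xi}$.
Hirose and Mano \cite{HM20} extended the method to an arbitrary
estimand in a regular model. They proved that $f(\hat{\xi})$ is
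second-order unbiased, meaning that its bias is $o(n^{-1})$, when
\begin{equation}\label{pde}
  Lf:=\frac{1}{2}\Delta^{(-1)}f
  +\langle{\rm grad}\,\tilde{l},{\rm grad}\,f\rangle=0,
\end{equation}
where $\Delta^{(-1)}$ is their $(-1)$-Laplacian.

Equation \eqref{pde} controls one term of the bias, but it
sometimes achieves much more. For the shrinkage factor in the
Efron--Morris model, the penalty found in Section~4.2 of
\cite{HM20} yields the James--Stein factor, which is exactly
unbiased. For the success probability in inverse sampling,
\eqref{pde} yields the exactly unbiased estimator of Haldane
\cite{Hal45}. For the reciprocal of a Poisson mean it yields
$n/(T+1)$, whose bias is exponentially small. For the logarithm of
the same mean, however, it leaves a bias of order $n^{-2}$.

In several dimensions a single penalty serves infinitely many
estimands, since \eqref{pde} is an elliptic equation for $f$.
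In the normal location model without a penalty, its solutions are
the harmonic functions. By the mean value theorem, all those of
moderate growth are estimated with no bias at all.

Work on the choice of a penalty or a prior has concentrated on the
leading term of the bias. Posterior means were treated by Hartigan
\cite{Har65}, Miyata and Yanagimoto \cite{MY24}, and Sakai et al.\
\cite{SMK24}, and Yano \cite{Yan26} recently placed these results
and \eqref{pde} in a common second-order theory. Sakai et al.\ also
noticed that their priors give exactly unbiased estimators in most
of their examples. The closest systematic study of exactness that
we know is that of Meng and Zaslavsky \cite{MZ02}, on priors for
which the posterior mean from one observation is unbiased. We know
of no classification for penalized likelihood estimators.

We therefore ask two questions.
1) For which families and estimands does a solution of \eqref{pde}
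remove the bias to all orders in $n^{-1}$?
2) For which multidimensional families and penalties does this
happen for every solution $f$ of \eqref{pde}, as it does in the
normal model?
For the first question we give a geometric criterion in every
dimension and the complete list for $d=1$. For the second we give
the complete list for every $d\ge2$. No form is assumed for the
family, the penalty, or the estimand.

Section~\ref{sect:geom} computes the $n^{-2}$ term of the bias and
relates the whole expansion to mean values on Kullback--Leibler
balls. Section~\ref{sect:class} states the two classifications.
Examples follow in Section~\ref{sect:exam}, and remaining problems
in Section~\ref{sect:disc}. Proofs are collected in
Appendix~\ref{appe}.

\section{Geometry of the higher-order bias}
\label{sect:geom}

We first fix the notation and the meaning of the bias expansion.
We then describe its terms, analytically in Section~\ref{subs:third}
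and geometrically in Section~\ref{subs:mean}.

\subsection{Preliminaries}
\label{subs:prel}

We identify functions of $\xi$ with functions of $\eta$, and sum
over repeated indices. Put $\partial_i=\partial/\partial\xi^i$ and
$\partial^i=\partial/\partial\eta_i$. The Fisher metric and the
skewness tensor of one observation are
\[
  g_{ij}=\partial_i\partial_j\psi, \qquad
  S_{ijk}=\partial_i\partial_j\partial_k\psi,
\]
and $\partial_i=g_{ij}\partial^j$. We write $(g^{ij})$ for the
inverse of $(g_{ij})$, and $f^i$, $f^{ij}$, $f^{ijk}$ for the
derivatives of $f$ with respect to $\eta$. Since $\eta$ is a
$(-1)$-affine coordinate system, the operator in \eqref{pde} is
$L=A+X$, where
\begin{equation}\label{AX}
  2A=\Delta^{(-1)}=g_{ij}\partial^i\partial^j
  =\partial_i\circ g^{ij}\partial_j, \qquad X=a_i\partial^i.
\end{equation}
Two families are called {\it equivalent} if they differ by an
invertible affine map of $x$ and a translation of $\xi$. Everything
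below is invariant under equivalence.

Let $U\subset\eta(\Xi)$ be a compact neighborhood of $\eta(\xi)$.
For $\bar{x}\in U$ and large $n$, the implicit function theorem gives
a root $\hat{\xi}$ of \eqref{score} that is smooth in $(\bar{x},1/n)$
and equals the maximum likelihood estimate at $1/n=0$. We define
\[
  b_n(f;\xi):=\mathbb{E}_\xi
  [\{f(\hat{\xi})-f(\xi)\}1_{\{\bar{x}\in U\}}].
\]
A change of $U$ alters $b_n$ by an exponentially small amount.

\begin{definition}
  For a given penalty, $f$ is {\it $k$-th order unbiased} if
  $b_n(f;\xi)=O(n^{-k})$ for every $\xi\in\Xi$. The linear space of
  such estimands is denoted by $\mathcal{U}_k$. The members of
  $\mathcal{U}_\infty:=\bigcap_k\mathcal{U}_k$ are {\it unbiased to
  all orders.}
\end{definition}

The definition does not depend on what is reported when
\eqref{score} has no root. To connect it with the ordinary bias,
call statistics $\delta_n(\bar{x})$ a {\it version} of $f(\hat{\xi})$
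if, for each compact $U\subset\eta(\Xi)$, they equal $f(\hat{\xi})$
on $\{\bar{x}\in U\}$ for large $n$.

\begin{lemma}\label{lemm:version}
  Let $\delta_n$ be a version of $f(\hat{\xi})$.
  \begin{itemize}
  \item[$(i)$] If $\mathbb{E}_\xi\delta_n^2$ grows at most
    polynomially in $n$, the bias of $\delta_n$ differs from
    $b_n(f;\xi)$ by an exponentially small amount.
  \item[$(ii)$] If $\delta_n$ is exactly unbiased on $\Xi$ for
    infinitely many $n$, then $f\in\mathcal{U}_\infty$.
  \end{itemize}
\end{lemma}

This lemma and the next are proved in Appendix~\ref{appe:exp}.

\subsection{The condition for third-order unbiasedness}
\label{subs:third}

The first term of the following expansion is the one found in
\cite{HM20}.

\begin{lemma}\label{lemm:third}
  The bias $b_n(f;\xi)$ has a complete asymptotic expansion in
  powers of $n^{-1}$, beginning with
  \[
    b_n(f;\cdot)=\frac{1}{n}Lf
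    +\frac{1}{n^2}\left(\frac{1}{2}L^2f+Cf\right)+O(n^{-3}),
  \]
  where
  \begin{equation}\label{C}
    Cf:=-\frac{1}{12}S_{ijk}f^{ijk}
    +\left(\frac{1}{2}\partial_ia_j-\frac{1}{4}Lg_{ij}\right)f^{ij}
    +\frac{1}{2}(La_i)f^i.
  \end{equation}
  Here, $L$ acts on each component $g_{ij}$ or $a_i$ as on a scalar
  function. In particular, $\mathcal{U}_2=\{f:Lf=0\}$ and
  $\mathcal{U}_3=\{f:Lf=Cf=0\}$.
\end{lemma}

\subsection{Mean values on Kullback--Leibler balls}
\label{subs:mean}

The later terms quickly become unmanageable, so we need a
description that covers all of them at once. Let
\[
  D(\xi,\zeta)=\psi(\zeta)-\psi(\xi)-\eta(\xi)\cdot(\zeta-\xi)
\]
be the Kullback--Leibler divergence, and let
$B_r(\xi)=\{\zeta\in\Xi:D(\xi,\zeta)\le r\}$. For $r>0$ such that
this ball is compact, define the weighted mean
\[
  \mathcal{M}_rf(\xi):=
  \frac{\int_{B_r(\xi)}f(\zeta)e^{a(\xi)\cdot\zeta}d\zeta}
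       {\int_{B_r(\xi)}e^{a(\xi)\cdot\zeta}d\zeta}.
\]
The penalty enters only through its gradient at the center.

\begin{theorem}\label{theo:mean}
  Let $k\ge1$. We have $f\in\mathcal{U}_k$ if and only if
  $\mathcal{M}_rf(\xi)-f(\xi)=O(r^k)$ as $r\to0$ for every $\xi$.
  In that case,
  \[
    \lim_{n\to\infty}n^kb_n(f;\xi)
    =(-1)^{k+1}\frac{\Gamma(d/2+k+1)}{\Gamma(d/2+1)}
    \lim_{r\to0}\frac{\mathcal{M}_rf(\xi)-f(\xi)}{r^k}.
  \]
  A real-analytic $f$ belongs to $\mathcal{U}_\infty$ if and only if
  $\mathcal{M}_rf(\xi)=f(\xi)$ for every compact ball $B_r(\xi)$.
\end{theorem}

The proof, in Appendix~\ref{appe:mean}, shows that taking the
expectation is formally inverted by taking the posterior mean under
the flat prior with $n$ replaced by $-n$. This is a formal
counterpart of the classical construction of unbiased estimators
by Laplace inversion \cite{WMI56}.

\section{Classification of model manifolds and penalties}
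\label{sect:class}

The solutions of \eqref{pde} form a two-dimensional space if $d=1$,
and locally an infinite-dimensional space if $d\ge2$. The two cases
need different methods and have different answers.

\subsection{One-dimensional families}
\label{subs:one}

Let $V(\eta)=\psi''(\xi)$ be the variance function. For $d=1$ and
non-constant $f$, equation \eqref{pde} says that
$df/d\eta\propto e^{-2\tilde{l}}$. Thus every estimand without
critical points has exactly one bias-reducing penalty, up to a
constant (Corollary~3.2 of \cite{HM20}).

\begin{theorem}\label{theo:one}
  Let $d=1$. A non-constant estimand $f$ is unbiased to all orders
  under the penalty $\tilde{l}$ if and only if, up to an affine
  change of $f$ and a constant added to $\tilde{l}$, one of the
  following holds.
  \begin{itemize}
  \item[$(i)$] The family is arbitrary, $f=\eta$, and $\tilde{l}=0$.
  \item[$(ii)$] $V(\eta)=(\eta-\eta_0)(\alpha+\beta\eta)$ for real
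    $\eta_0,\alpha,\beta$, and
    \[
      f=\frac{1}{\eta-\eta_0}, \qquad \tilde{l}=\log|\eta-\eta_0|.
    \]
  \item[$(iii)$] $V$ is constant, $f=e^{c\eta}$, and
    $\tilde{l}=-c\eta/2$ for some $c\neq0$.
  \end{itemize}
\end{theorem}

The proof is in Appendix~\ref{appe:one}. Theorem~\ref{theo:mean}
turns the problem into a functional equation in three unknown
functions. A transcendence argument then forces $e^{\tilde{l}}$ to
have the form $e^{\alpha\xi+\beta\psi(\xi)}$ of a conjugate prior,
after which the equation can be solved directly.

Morris \cite{Mor82} proved that a family whose variance function is
a polynomial of degree at most two is equivalent to a normal,
Poisson, binomial, negative binomial, gamma, or generalized
hyperbolic secant family. The first and the last have no real zero
of $V$, so case (ii) consists of the other four.

\begin{corollary}\label{coro:one}
  Let $d=1$ and let $f$ be non-constant.
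  \begin{itemize}
  \item[$(i)$] Firth's estimator of the canonical parameter is
    unbiased to all orders if and only if the family is equivalent
    to a normal or a gamma family.
  \item[$(ii)$] There is a penalty for which a version of
    $f(\hat{\xi})$ is exactly unbiased for infinitely many $n$ if
    and only if, up to equivalence and an affine change, $f$ is the
    mean, an exponential of a normal mean, the reciprocal of a gamma
    mean, or the success probability of a negative binomial family.
  \item[$(iii)$] There is an absolute constant $k_0$ such that
    $\mathcal{U}_{k_0}=\mathcal{U}_\infty$ for every one-dimensional
    family and every penalty.
  \end{itemize}
\end{corollary}

\subsection{Multidimensional families}
\label{subs:multi}

Two families besides the normal one will appear. Let $z$ be the
time at which a standard Brownian motion with drift $\tau>0$ first
reaches level one, so that $z$ is inverse Gaussian. Write
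$\xi=(\xi^1,\xi')$ and $x=(x_1,x')$.

The {\it inverse Gaussian--normal} family \cite{BB83} is given by
$x_1=z$ and $x'|z\sim{\rm N}(z\xi',zI_{d-1})$, where
$\tau^2=-2\xi^1-|\xi'|^2$. The {\it normal inverse Gaussian} family
\cite{Bar97} is the marginal law of $x|z\sim{\rm N}(z\xi,zI_d)$, where
$\tau^2=\delta^2-|\xi|^2$ for a fixed $\delta>0$. Both have
$\psi=-\tau$.

\begin{theorem}\label{theo:multi}
  Let $d\ge2$. The following are equivalent.
  \begin{itemize}
  \item[$(i)$] $\mathcal{U}_2=\mathcal{U}_3$ on every open convex
    subset of $\Xi$.
  \item[$(ii)$] $\mathcal{U}_2=\mathcal{U}_\infty$ on every open
    convex subset of $\Xi$.
  \item[$(iii)$] Up to equivalence and additive constants,
    $(\psi,\tilde{l})$ is one of
    \begin{align*}
      &{\rm (a)} && \psi=|\xi|^2/2,
      && \tilde{l}=\alpha\cdot\xi, \quad \alpha\in\mathbb{R}^d;\\
      &{\rm (b)} && \psi=-\sqrt{-2\xi^1-|\xi'|^2},
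      && \tilde{l}=\alpha'\cdot\xi', \quad \alpha'\in\mathbb{R}^{d-1};\\
      &{\rm (c)} && \psi=-\sqrt{\delta^2-|\xi|^2},
      && \tilde{l}=0.
    \end{align*}
  \end{itemize}
\end{theorem}

With $\tilde{l}=0$, the theorem says that these three families are
the only ones in which all local $(-1)$-harmonic functions of the
maximum likelihood estimate are unbiased to all orders. In two
dimensions, seven estimands suffice to decide the matter.

\begin{corollary}\label{coro:gap}
  Let $d=2$. For every family and every penalty, either
  $\dim\mathcal{U}_3\le6$, or the pair is one of {\rm (a)--(c)} and
  $\mathcal{U}_2=\mathcal{U}_\infty$.
\end{corollary}

Both results are proved in Appendix~\ref{appe:multi}.

\begin{remark}
  Theorem~\ref{theo:multi} is a statistical analogue of Willmore's
  characterization of harmonic manifolds by the mean value property
  \cite{Wil50}. One step of the proof shows that the graph of $\psi$
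  is a quadric when the skewness tensor is divisible by the metric.
  That step is a case of the Maschke--Pick--Berwald theorem of affine
  differential geometry \cite{NS94}. We derive it directly because we
  need the intermediate formulas.
\end{remark}

\section{Examples}
\label{sect:exam}

We now write out the estimators in the two lists, and examine the
models of \cite{HM20} that are exponential families in our sense.

\subsection{Quadratic variance functions}

Table~\ref{table:qvf} displays cases (ii) and (iii) of
Theorem~\ref{theo:one}. In each of them $a=\alpha+\beta\eta$, so
\eqref{score} gives $\eta(\hat{\xi})=(T+\alpha)/(n-\beta)$. The
estimators are classical, and their biases follow by direct
summation or integration. The content of the theorem is that the
table is complete. The second zero of the binomial variance function
gives the same row with successes and failures interchanged.

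\begin{table}[ht]
  \caption{All estimands not affine in $\eta$ that are unbiased to
    all orders when $d=1$. The index or shape is $k$, the success
    probability is $\pi$, and $nk>1$.}
  \label{table:qvf}
  \footnotesize
  \centering
  \smallskip
  \begin{tabular}{lllll}
    Family & $f$ & $e^{\tilde{l}}$ & Estimator & Bias\\
    \hline
    ${\rm N}(\eta,1)$ & $e^{c\eta}$ & $e^{-c\eta/2}$
      & $e^{c\bar{x}-c^2/(2n)}$ & $0$\\
    Gamma & $1/\eta$ & $\eta$ & $(nk-1)/(kT)$ & $0$\\
    Neg.\ binomial & $\pi$ & $1/\pi$ & $(nk-1)/(nk-1+T)$ & $0$\\
    Neg.\ binomial & $\pi/(1-\pi)$ & $(1-\pi)/\pi$
      & $(nk-1)/(T+1)$ & $-\pi^{nk}/(1-\pi)$\\
    Poisson & $1/\eta$ & $\eta$ & $n/(T+1)$ & $-e^{-n\eta}/\eta$\\
    Binomial & $1/\pi$ & $\pi$ & $(nk+1)/(T+1)$
      & $-(1-\pi)^{nk+1}/\pi$\\
    \hline
  \end{tabular}
\end{table}

In the Efron--Morris model the squared observations are gamma with
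$k=1/2$, and the shrinkage factor is $1/\eta$. The second row gives
$(n-2)/T$.

\subsection{Logistic regression}

Take $n$ replicates of the design in Section~4.1 of \cite{HM20},
which has one binary response at each covariate value $0,\pm1,\pm2$
and slope $\xi$. The sufficient statistic of a replicate has support
$\{-3,\ldots,3\}$, and
\[
  e^{\psi(\xi)}\propto e^{-3\xi}(1+e^\xi)^2(1+e^{2\xi})^2.
\]
The polynomial $(1+z)^2(1+z^2)^2$ is not a power of a linear one, so
the family is not binomial. Hence only affine functions of $\eta$ can
be unbiased to all orders. No penalty achieves this for the slope or
for the event probability at a non-zero design point.

\subsection{Normal families and their variance mixtures}

For the normal family with unknown mean and variance, $\psi$ is not
algebraic. By Corollary~\ref{coro:gap}, no penalty makes more than
six linearly independent estimands third-order unbiased.

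In family (c) with $d=2$, the matrix $(g_{ij})$ is proportional to
$I+\eta\eta^\top$, and differentiation shows that
$f=\eta_1\arctan\eta_2$ is $(-1)$-harmonic. By
Theorem~\ref{theo:multi} and Lemma~\ref{lemm:version} (i), the
ordinary bias of $\bar{x}_1\arctan\bar{x}_2$ is smaller than every
power of $n^{-1}$.

In family (b), put $y=(\tau,\xi')=(1,\eta')/\eta_1$. For any harmonic
polynomial $h$, the maximum likelihood estimator of $\eta_1h(y)$ is
exactly unbiased for every $n\ge1$. To see this, take a small
$c\in\mathbb{C}^d$ with $\sum_ic_i^2=0$. Conditioning on
$\bar{x}_1=u$ gives
\begin{align*}
  \mathbb{E}_\xi[\bar{x}_1e^{c\cdot\hat{y}}]
  &=e^{c'\cdot\xi'+n\tau}\sqrt{\frac{n}{2\pi}}\int_0^\infty
  \exp\left\{-\frac{n\tau^2u}{2}-\frac{(n-c_1)^2}{2nu}\right\}
  \frac{du}{\sqrt{u}}
  =\eta_1e^{c\cdot y}.
\end{align*}
The claim follows by expansion in $c$, since the powers $(c\cdot y)^j$
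span the harmonic polynomials. For $d=2$, the quadratic $h$ give the
estimands $\eta_2/\eta_1$ and $(1-\eta_2^2)/\eta_1$.

\section{Discussion}
\label{sect:disc}

Our first question asked when a bias-reducing penalty removes the
bias to all orders. The criterion is a mean value property, and in
one dimension it admits only the mean and the entries of
Table~\ref{table:qvf}. The constant $k_0$ of
Corollary~\ref{coro:one} comes from a finiteness theorem, and we have
not determined it. In several dimensions the criterion still applies
to a single estimand, but we have not listed its solutions.

Our second question asked when one penalty does this for all the
estimands that it makes second-order unbiased. The $n^{-2}$ term
alone decides the answer. In the three resulting families the
Kullback--Leibler balls are round balls in a Euclidean space or on a
sphere, which explains why all later terms vanish too. We do not know
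whether the bound six in Corollary~\ref{coro:gap} is attained.

Finally, our results concern exponential families, whereas
\eqref{pde} applies to any regular model. Other models can have the
mean value property. McCullagh \cite{McC96} found it for the maximum
likelihood estimator in the Cauchy location-scale family. A
classification in that generality remains open.

\appendix

\section{Proofs}
\label{appe}

Throughout, $\epsilon$ stands for $1/n$. Series in $\epsilon$ are
formal series with smooth coefficients, and $\sim$ denotes a complete
asymptotic expansion.

\subsection{Sections~\ref{subs:prel}--\ref{subs:third}: The bias expansion}
\label{appe:exp}

\begin{proof}[Proof of Lemma~\ref{lemm:third}]
The central moments of $\bar{x}$ of order $j$ are polynomials in
$\epsilon$ of size $O(\epsilon^{j/2})$. Taylor's theorem therefore
gives, for smooth $u$,
\[
  \mathbb{E}_\xi[u(\bar{x})1_{\{\bar{x}\in U\}}]\sim Pu, \qquad
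  P=I+\epsilon A+\epsilon^2P_2+\cdots,
\]
where the coefficients are differential operators and
\[
  P_2u=\frac{1}{6}S_{ijk}u^{ijk}+\frac{1}{8}g_{ij}g_{kl}u^{ijkl}.
\]
This expansion is standard; see \cite{Vol26} for a sharp form when
$d=1$. Let $\Phi f$ be the Taylor series of $f(\hat{\xi})$ in
$\epsilon$, with coefficients regarded as functions of $\bar{x}$.
From \eqref{score},
$\eta(\hat{\xi})=\bar{x}+\epsilon a+\epsilon^2Xa+\cdots$, so
\[
  \Phi f=f+\epsilon Xf+\frac{\epsilon^2}{2}\{X^2f+(Xa_i)f^i\}+\cdots.
\]
The remainders are uniform on $U$, and hence
\begin{equation}\label{series}
  b_n(f;\cdot)\sim P\Phi f-f.
\end{equation}
The coefficient of $\epsilon$ is $Lf$, and that of $\epsilon^2$ is
$P_2f+AXf+\{X^2f+(Xa_i)f^i\}/2$. The product rule
$A(uv)=uAv+vAu+(\partial_ku)v^k$ gives
\begin{align*}
  A^2f&=\frac{1}{4}g_{ij}g_{kl}f^{ijkl}+\frac{1}{2}S_{ijk}f^{ijk}
  +\frac{1}{2}(Ag_{ij})f^{ij},\\
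  (AX-XA)f&=\left(\partial_ia_j-\frac{1}{2}Xg_{ij}\right)f^{ij}
  +(Aa_i)f^i.
\end{align*}
Subtracting $L^2f/2=(A^2+AX+XA+X^2)f/2$ from the coefficient of
$\epsilon^2$ now leaves \eqref{C}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemm:version}]
The probability of $\{\bar{x}\notin U\}$ is exponentially small, so
(i) follows from the Cauchy--Schwarz inequality.

For (ii), fix $n_0$ with $\delta_{n_0}$ unbiased, and evaluate it on
the first $n_0$ observations, whose sum is $T_0$. If $n>n_0$ and
$\delta_n$ is unbiased, completeness gives
$\delta_n=\mathbb{E}[\delta_{n_0}|\bar{x}]$. The complement of $U$ is
covered by finitely many sets $E=\{v\cdot(\bar{x}-\eta)\ge c\}$ with
$c>0$. For each of them and $t>0$,
\[
  \mathbb{E}_\xi[|\delta_n|1_E]\le\mathbb{E}_\xi[|\delta_{n_0}|1_E]
  \le\mathbb{E}_\xi[|\delta_{n_0}|e^{tv\cdot(T_0-n_0\eta)}]
  \{\mathbb{E}_\xi e^{tv\cdot(x-\eta)}\}^{n-n_0}e^{-ntc}.
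\]
For small $t$ the first factor is finite, because $\delta_{n_0}$ is
integrable at $\xi+tv$, and the rest decays exponentially. Thus
$b_n(f;\xi)$ is exponentially small along a subsequence, and every
coefficient in \eqref{series} vanishes.
\end{proof}

\subsection{Section~\ref{subs:mean}: The mean value criterion}
\label{appe:mean}

\begin{proof}[Proof of Theorem~\ref{theo:mean}]
For $x\in\eta(\Xi)$, let $\chi\in C_c^\infty(\Xi)$ be a non-negative
function equal to one near the point $\zeta$ with $\eta(\zeta)=x$.
Laplace's method gives, locally uniformly in $x$,
\begin{equation}\label{laplace}
  \frac{\int\chi(\zeta)f(\zeta)e^{\{\zeta\cdot x-\psi(\zeta)\}/\epsilon}d\zeta}
       {\int\chi(\zeta)e^{\{\zeta\cdot x-\psi(\zeta)\}/\epsilon}d\zeta}
  \sim(Qf)(x).
\end{equation}
Here, $Q=I+O(\epsilon)$ is a series of differential operators
independent of $\chi$, and $Q1=1$. Let $R$ be $Q$ with $\epsilon$
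replaced by $-\epsilon$.

We claim that $R=P^{-1}$. Integration by parts in \eqref{laplace}
gives $Q(\eta_if-\epsilon\partial_if)=\eta_iQf$, and so
\[
  R(\eta_if+\epsilon\partial_if)=\eta_iRf.
\]
For a polynomial $u$ in $\eta$ we have
$Pu=\mathbb{E}_\xi u(\bar{x})$ exactly. Differentiating this in
$\xi^i$ gives
\[
  P(\eta_iu)=\eta_iPu+\epsilon\partial_iPu.
\]
Hence $RP(\eta_iu)=\eta_iRPu$. Since $RP1=1$, the series $RP$ fixes
all polynomials. Its coefficients are differential operators, so
$RP=I$. As $P=I+O(\epsilon)$ is invertible, the claim follows.

Let $\Sigma=I+O(\epsilon)$ be the formal substitution
$u(\eta)\mapsto u(\eta-\epsilon a(\eta))$. Equation \eqref{score}
says that $\Sigma\Phi=I$. Therefore \eqref{series} becomes
\begin{equation}\label{dual}
  b_n(f;\cdot)\sim P(\Phi f-Rf)=-P\Sigma^{-1}\Lambda(-\epsilon),
\end{equation}
where
\[
  \Lambda(\epsilon):=(Qf)(\eta+\epsilon a)-f
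  =\sum_{j\ge1}\Lambda_j\epsilon^j.
\]
Since $P\Sigma^{-1}=I+O(\epsilon)$, we have $f\in\mathcal{U}_k$ if and
only if $\Lambda_j\equiv0$ for $j<k$. In that case \eqref{dual} gives
$n^kb_n\to(-1)^{k+1}\Lambda_k$.

By local uniformity we may put $x=\eta(\xi)+\epsilon a(\xi)$ in
\eqref{laplace}. This shows that $\Lambda(\epsilon)$, evaluated at
$\xi$, is the expansion of
\[
  \frac{\int\chi(\zeta)\{f(\zeta)-f(\xi)\}e^{a(\xi)\cdot\zeta}
  e^{-D(\xi,\zeta)/\epsilon}d\zeta}
  {\int\chi(\zeta)e^{a(\xi)\cdot\zeta}e^{-D(\xi,\zeta)/\epsilon}d\zeta}.
\]
In Morse coordinates for $D(\xi,\cdot)$, odd monomials integrate to
zero. Thus for any smooth $u$ there are numbers $u_j$ with
\[
  \int_{B_r(\xi)}u\,d\zeta\sim\sum_{j\ge0}u_jr^{d/2+j}, \qquad
  \int\chi ue^{-D/\epsilon}d\zeta
  \sim\sum_{j\ge0}\Gamma\left(\frac{d}{2}+j+1\right)u_j\epsilon^{d/2+j}.
\]
Apply this to the numerator and the denominator. It follows that
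$\Lambda(\epsilon)$ and $\mathcal{M}_rf(\xi)-f(\xi)$ vanish to the same
order. If the terms of order below $k$ vanish, the $k$-th coefficient
of the former is $\Gamma(d/2+k+1)/\Gamma(d/2+1)$ times that of the
latter. This proves the first two assertions.

For the last one, let $v$ be a unit vector. The function
${\rm sgn}(t)\sqrt{D(\xi,\xi+tv)}$ is analytic in $(t,v)$ and has a
positive $t$-derivative, also at $t=0$. So the radius of a compact
ball $B_r(\xi)$ in direction $v$ is analytic in $(\sqrt{r},v)$. If $f$
is analytic, polar coordinates show that
$\int_{B_r(\xi)}\{f(\zeta)-f(\xi)\}e^{a(\xi)\cdot\zeta}d\zeta$ is
analytic in $\sqrt{r}$, including at zero. It vanishes to infinite
order there if and only if it vanishes identically.
\end{proof}

\subsection{Section~\ref{subs:one}: The functional equation}
\label{appe:one}

We use the following form of the Ax--Schanuel theorem.

\begin{theorem}[Ax \cite{Ax71}]\label{theo:ax}
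  Let $z_1,\ldots,z_N$ be analytic functions on an interval that are
  linearly independent over $\mathbb{Q}$ modulo constants. Then
  $\mathbb{C}(z_1,\ldots,z_N,e^{z_1},\ldots,e^{z_N})$ has
  transcendence degree at least $N+1$ over $\mathbb{C}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theo:one}]
Write $f(\xi)=F(\eta)$. Primes on $f$ and $\psi$ denote derivatives
in $\xi$. All other functions of one variable, including $a$ and
$\tilde{l}$, are regarded as functions of $\eta$ and differentiated
in $\eta$. Put $\gamma=\tilde{l}'=a/V$, and suppose first that
$f\in\mathcal{U}_\infty$.

\smallskip

{\it Step 1: the functional equation.}
The equation $Lf=0$ reads $F''=-2\gamma F'$. Hence $F'$ is a non-zero
multiple of $e^{-2\tilde{l}}$, and $F'''=(4\gamma^2-2\gamma')F'$. By
\eqref{C}, $Cf/F'$ equals $Va''/4$ plus a polynomial in $a$ and $a'$
with analytic coefficients. So $Cf=0$ is an analytic differential
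equation for $a$, and both $a$ and $f$ are analytic.

For $s<t$ in $\Xi$, put
\[
  m=\frac{\psi(t)-\psi(s)}{t-s}, \qquad
  u=\frac{1}{\psi'(t)-m}>0, \qquad v=\frac{1}{\psi'(s)-m}<0.
\]
The interval $[s,t]$ is a Kullback--Leibler ball whose center has
expectation parameter $m$. Differentiation in the radius with the
center fixed is the vector field
$\partial_r=u\partial_t+v\partial_s$, and $\partial_rm=0$.
Theorem~\ref{theo:mean} gives
$\int_s^t\{f(\zeta)-F(m)\}e^{a(m)\zeta}d\zeta=0$. Applying
$\partial_r$, we obtain
\begin{equation}\label{fe}
  u\{f(t)-F(m)\}e^{a(m)t}=v\{f(s)-F(m)\}e^{a(m)s}
  \quad\text{for all } s<t.
\end{equation}
Neither side vanishes, because $f$ is strictly monotone.

\smallskip

{\it Step 2: $a$ is affine in $\eta$.}
Take the logarithmic derivative of \eqref{fe} along $\partial_r$ and
solve for $a(m)$. The result is
\begin{equation}\label{alg}
  a(m)=\frac{c_1}{f(t)-F(m)}+\frac{c_2}{f(s)-F(m)}+c_3,
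\end{equation}
where
\[
  c_1=-\frac{uf'(t)}{u-v}, \qquad c_2=\frac{vf'(s)}{u-v}, \qquad
  c_3=\frac{u^2\psi''(t)-v^2\psi''(s)}{u-v}.
\]
Applying $\partial_r$ once more shows that $Y=F(m)$ is a zero of
\begin{equation}\label{rat}
  -\frac{c_1uf'(t)}{\{f(t)-Y\}^2}-\frac{c_2vf'(s)}{\{f(s)-Y\}^2}
  +\frac{\partial_rc_1}{f(t)-Y}+\frac{\partial_rc_2}{f(s)-Y}
  +\partial_rc_3.
\end{equation}
This rational function of $Y$ is not zero, since it has a double pole
at $Y=f(t)$.

Take open intervals $J_1,J_2\subset\Xi$ with $J_1$ to the left of
$J_2$. Let $K$ be the field generated over $\mathbb{C}$ by the eight
analytic functions
\[
  s,\ \psi(s),\ \psi'(s),\ \psi''(s),\ \psi'''(s),\
  f(s),\ f'(s),\ f''(s), \qquad s\in J_1.
\]
This field does not depend on $t$. For each fixed $t\in J_2$, the
functions $u$, $v$, $c_j$, and $\partial_rc_j$ of $s$ belong to $K$.
By \eqref{rat}, $F(m)$ is algebraic over $K$. By \eqref{alg}, so is
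\[
  z(s,t):=(t-s)a(m),
\]
and by \eqref{fe}, so is $e^{z(s,t)}$.

The transcendence degree of $K$ is at most eight. By
Theorem~\ref{theo:ax}, the functions $z(\cdot,t)$, $t\in J_2$, span a
finite-dimensional $\mathbb{Q}$-vector space modulo constants. Such a
space is countable. Hence for each $s$ the continuous function
$t\mapsto\partial_sz(s,t)$ has countable range, and is constant. On
the other hand, $\partial_tz=a(m)+a'(m)\{\psi'(t)-m\}$, so
\[
  0=\partial_s\partial_tz=a''(m)\{\psi'(t)-m\}\partial_sm.
\]
The last two factors are positive, and $m$ can be any point of
$\eta(\Xi)$. Therefore $a=\alpha+\beta\eta$, and
$\tilde{l}=\alpha\xi+\beta\psi$ up to a constant.

\smallskip

{\it Step 3: two Taylor coefficients.}
Now $z(s,t)$ is the increment of the penalty from $s$ to $t$. Fix $m$,
write $h=\eta-m$, and let $G$ be the multiple of
$\{F(\eta)-F(m)\}e^{\tilde{l}(\eta)}$ with $G'(m)=1$. Equation
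\eqref{fe} says that $G/h$ takes the same value at the two ends of
each ball centered at $m$. It is thus an even function of
${\rm sgn}(h)\sqrt{D}$, and its Taylor series is a power series in the
divergence $D$. With $\rho=1/V$ we have $dD/d\eta=h\rho(\eta)$, so
\begin{equation}\label{Dser}
  2D=\rho h^2+\frac{2\rho'}{3}h^3+\frac{\rho''}{4}h^4
  +\frac{\rho'''}{15}h^5+O(h^6),
\end{equation}
with coefficients evaluated at $m$.

Put $q=\gamma'+\gamma^2=(e^{\tilde{l}})''/e^{\tilde{l}}$. Then
$G''=qG$ and $G(m)=0$, which gives
\[
  Z:=\frac{G}{h}-1=\frac{q}{6}h^2+\frac{q'}{12}h^3
  +\frac{3q''+q^2}{120}h^4+\frac{4q'''+6qq'}{720}h^5+O(h^6).
\]
Consequently,
\begin{equation}\label{Zser}
  6Z-\frac{9}{5}Z^2=qh^2+\frac{q'}{2}h^3+\frac{3q''}{20}h^4
  +\frac{q'''}{30}h^5+O(h^6)
\end{equation}
is also a power series in $D$. Comparing the terms up to $h^3$ in
\eqref{Dser} and \eqref{Zser} gives $3\rho q'=4q\rho'$ at every $m$.
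Thus
\begin{equation}\label{qV}
  q=q_0V^{-4/3}
\end{equation}
for a constant $q_0$.

If $q_0=0$, then $e^{\tilde{l}}$ is affine in $\eta$. If it is constant
we are in case (i). Otherwise it is proportional to $\eta-\eta_0$, so
$F'\propto(\eta-\eta_0)^{-2}$ and
$V=a/\gamma=(\eta-\eta_0)(\alpha+\beta\eta)$. This is case (ii).

Suppose $q_0\neq0$. Write $\rho=\theta^3$, $q=q_0\theta^4$, and
$\theta_j=\theta^{(j)}/\theta$. Divided by their leading coefficients,
\eqref{Dser} and \eqref{Zser} become, up to $O(h^6)$,
\begin{align*}
  &h^2+2\theta_1h^3+\frac{3\theta_2+6\theta_1^2}{4}h^4
  +\frac{\theta_3+6\theta_1\theta_2+2\theta_1^3}{5}h^5,\\
  &h^2+2\theta_1h^3+\frac{3\theta_2+9\theta_1^2}{5}h^4
  +\frac{2\theta_3+18\theta_1\theta_2+12\theta_1^3}{15}h^5.
\end{align*}
Their difference is
\[
  \frac{3}{20}(\theta_2-2\theta_1^2)h^4
  +\frac{1}{15}(\theta_3-6\theta_1^3)h^5.
\]
Up to $O(h^6)$ it must be a multiple of $D^2\propto h^4+4\theta_1h^5$.
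Hence $\theta_3-9\theta_1\theta_2+12\theta_1^3=0$, which is the
equation $(\theta^{-2})'''=0$. So $H:=V^{2/3}$ is a polynomial of
degree at most two.

\smallskip

{\it Step 4: the case $q_0\neq0$ is normal.}
Substituting $\gamma=a/V$ in \eqref{qV} gives
\begin{equation}\label{last}
  \beta V-aV'+a^2=q_0V^{2/3},
\end{equation}
that is, $\sqrt{H}(\beta H-3aH'/2)=q_0H-a^2$. If the factor in
parentheses vanishes identically, then $H=a^2/q_0$. Otherwise
$\sqrt{H}$ is rational. In either case $\sqrt{H}$ is a polynomial of
degree at most one.

If the degree is one, a translation of $x$ makes $V=\kappa^3\eta^3$
with $\kappa\neq0$. In \eqref{last}, the coefficient of $\eta^3$ gives
$\beta=0$ and the constant term gives $\alpha=0$. Then $q_0=0$, a
contradiction. So $V$ is constant, and \eqref{last} makes $a$
constant. It is non-zero because $q\neq0$. This is case (iii).

\smallskip

{\it Step 5: the converse.}
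In the three cases $f$ is analytic and $a$ is affine. The function
$G/h$ is constant in (i) and (ii). In (iii) it equals
$\sinh(ch/2)/(ch/2)$, and the balls are symmetric in $h$. So
\eqref{fe} holds. Integration in $r$ gives $\mathcal{M}_rf=f$, and
Theorem~\ref{theo:mean} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:one}]
For $f=\xi$ we have $F'=1/V$. This is compatible with
Theorem~\ref{theo:one} exactly when $V$ is constant or a multiple of
$(\eta-\eta_0)^2$, which proves (i).

For (ii), Lemma~\ref{lemm:version} and Theorem~\ref{theo:one} leave
the mean and the rows of Table~\ref{table:qvf}. The mean and the first
three rows are exactly unbiased. In the last three rows, the
expectation of an integrable function of $T$ is a power series in
$1-\pi$, $\eta$, or $\pi$, respectively, convergent on a disc about
zero that contains the parameter interval. The estimand has a pole at
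zero, so it has no unbiased estimator.

For (iii), let $f\in\mathcal{U}_2$ be non-constant. Each cumulant of
$x$ of order $j\ge2$ is $(Vd/d\eta)^{j-2}V$. Moreover, $a=\gamma V$,
and each $F^{(j)}/F'$, $j\ge1$, is a differential polynomial in
$\gamma$. Thus the coefficient of $\epsilon^j$ in \eqref{series} is
$F'E_j$ for a universal differential polynomial
$E_j\in\mathbb{Q}\{V,\gamma\}$. The Ritt--Raudenbush theorem
\cite{Rit50} states that the radical differential ideals of this ring
satisfy the ascending chain condition. Hence, for some $k_0$, a power
of every $E_j$ lies in the differential ideal generated by
$E_2,\ldots,E_{k_0-1}$. If these vanish identically at a pair
$(V,\gamma)$, so do all the $E_j$.
\end{proof}

\subsection{Section~\ref{subs:multi}: Quadrics and spherical means}
\label{appe:multi}

In this subsection $d\ge2$. We begin with two lemmas.

\begin{lemma}\label{lemm:symbol}
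  Let $N$ be a linear differential operator of order at most $k$,
  $k\ge1$, with smooth coefficients. In the coordinates $\eta$, let
  $N_0$ be its part of order $k$ and $A_0$ the operator $A$, both with
  coefficients frozen at a point $\eta^*$. Suppose that $N_0$ is not
  divisible by $A_0$ as a polynomial in $\partial^1,\ldots,\partial^d$.
  \begin{itemize}
  \item[$(i)$] Some solution of $Lf=0$ near $\eta^*$ has
    $Nf(\eta^*)\neq0$.
  \item[$(ii)$] If $d=2$, the solutions of $Lf=Nf=0$ on $\Xi$ form a
    space of dimension at most $2k$.
  \end{itemize}
\end{lemma}

\begin{proof}
After an affine change of coordinates, $\eta^*=0$ and $A_0$ is the
Euclidean Laplacian. Under the inner product
$(p_1,p_2)\mapsto p_1(\partial)p_2$ on homogeneous polynomials of
degree $k$, the harmonic ones form the orthogonal complement of the
multiples of $|\eta|^2$. So $N_0p\neq0$ for some harmonic $p$ of degree
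$k$. Solve $Lf_t=0$ in $\{|\eta|<t\}$ with boundary values
$p(\eta/t)$. On rescaling to the unit ball, the coefficients of $t^2L$
converge smoothly to those of $A_0$. The maximum principle and the
Schauder estimates \cite{GT01} give $f_t(t\,\cdot)\to p$ in $C^k$ as
$t\to0$. Hence $t^kNf_t(0)\to N_0p\neq0$, proving (i).

For (ii), a non-zero solution of $Lf=0$ cannot vanish to infinite
order at a point, by the unique continuation theorem for
second-order elliptic equations with smooth coefficients
\cite{Aro57}. If also $Nf=0$, the lowest term $p$ of its Taylor series
at zero satisfies $A_0p=N_0p=0$. Put $z=\eta_1+i\eta_2$. Modulo $A_0$
we have $N_0=c\partial_z^k+\bar{c}\partial_{\bar{z}}^k$ with $c\neq0$.
On the polynomials ${\rm Re}(bz^j)$, $b\in\mathbb{C}$, this operator is
injective for $j>k$ and has a one-dimensional kernel for $j=k$.
Filtering the solutions by their order of vanishing bounds the
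dimension by $1+2(k-1)+1=2k$.
\end{proof}

We shall twice use the implication
\begin{equation}\label{hess}
  \partial_i\partial_ju=\lambda g_{ij}\ \text{for a function }\lambda
  \quad\Longrightarrow\quad
  \lambda\text{ is constant and }u-\lambda\psi\text{ is affine in }\xi.
\end{equation}
Indeed, symmetry of third derivatives gives
$(\partial_k\lambda)g_{ij}=(\partial_i\lambda)g_{kj}$, and contraction
with $g^{ij}$ gives $(d-1)\partial_k\lambda=0$.

\begin{lemma}\label{lemm:quadric}
  Suppose that, for a one-form $w$,
  \begin{equation}\label{trace}
    S_{ijk}=g_{ij}w_k+g_{jk}w_i+g_{ki}w_j.
  \end{equation}
  Then $w_i=-\partial_i\log\tau$ and
  $\partial_i\partial_j\tau=\lambda g_{ij}$ for a positive function
  $\tau$ and a constant $\lambda$. Moreover, the family is equivalent
  to one of {\rm (a)--(c)}. We may take $(\tau,\lambda)=(1,0)$ in
  {\rm (a)}, and $(\tau,\lambda)=(-\psi,-1)$ in {\rm (b)} and
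  {\rm (c)}.
\end{lemma}

\begin{proof}
Contracting \eqref{trace} gives $\partial_k\log\det(g_{ij})=(d+2)w_k$.
So $w_i=-\partial_i\log\tau$ with
$\tau\propto\det(g_{ij})^{-1/(d+2)}$. With subscripts denoting
derivatives in $\xi$, \eqref{trace} becomes
\begin{equation}\label{tau}
  \tau\psi_{ijk}+\tau_i\psi_{jk}+\tau_j\psi_{ki}+\tau_k\psi_{ij}=0.
\end{equation}
Apply $\partial_l$ and antisymmetrize in $k$ and $l$ to get
\[
  \tau_{il}g_{jk}+\tau_{jl}g_{ik}=\tau_{ik}g_{jl}+\tau_{jk}g_{il}.
\]
Contraction with $g^{jk}$ shows that $\tau_{il}$ is a multiple of
$g_{il}$, so \eqref{hess} applies to $\tau$.

By an equivalence and a scaling of $\tau$, assume that $0\in\Xi$,
$\psi(0)=0$, $\eta(0)=0$, $g_{ij}(0)=\delta_{ij}$, and $\tau(0)=1$.
Then $\tau=\lambda\psi+1+c\cdot\xi$ for some $c\in\mathbb{R}^d$.
Equation \eqref{tau} says that all third derivatives of
$\lambda\psi^2/2+(1+c\cdot\xi)\psi$ vanish. Expansion at zero then
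gives
\begin{equation}\label{quadric}
  \frac{\lambda}{2}\psi^2+(1+c\cdot\xi)\psi=\frac{1}{2}|\xi|^2.
\end{equation}

It remains to decide which solutions are cumulant generating
functions. For a unit vector $v$, put $c_v=c\cdot v$, and let
$\varphi_v$ be the characteristic function of $v\cdot x$ at $\xi=0$.
It is analytic on $\mathbb{R}$. By \eqref{quadric},
\[
  \log\varphi_v(s)=
  \begin{cases}
    -s^2/\{2(1+ic_vs)\}, & \lambda=0,\\
    \lambda^{-1}\{\sqrt{1+2ic_vs-(c_v^2+\lambda)s^2}-1-ic_vs\},
    & \lambda\neq0,
  \end{cases}
\]
the second formula holding on any interval about zero on which the
radicand does not vanish. Choose a unit vector $v_0$ orthogonal to
$c$. If $\lambda>0$, the derivative of $\varphi_{v_0}$ is unbounded as
$s\uparrow\lambda^{-1/2}$, which is impossible. So $\lambda\le0$, and
$\varphi_{v_0}(s)\to0$ as $|s|\to\infty$.

Let $\tilde{x}$ be an independent copy of $x$. Wiener's formula reads
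\[
  \mathbb{P}(v\cdot x=v\cdot\tilde{x})
  =\lim_{t\to\infty}\frac{1}{2t}\int_{-t}^t|\varphi_v(s)|^2ds.
\]
Taking $v=v_0$ gives $\mathbb{P}(x=\tilde{x})=0$. By Fubini's theorem
the left-hand side then vanishes for almost every $v$. But if
$\lambda+|c|^2>0$, a non-empty open set of $v$ satisfies
$c_v^2+\lambda>0$. For these $v$ we have $c_v\neq0$, the radicand
never vanishes, and the real part of $\log\varphi_v$ is bounded. The
limit is then positive, a contradiction. Hence $\lambda\le-|c|^2$.

If $\lambda=0$, then $c=0$ and we have (a). Otherwise, up to an affine
function,
\[
  \psi=-|\lambda|^{-1}
  \sqrt{1+2c\cdot\xi-\{|\lambda||\xi|^2-(c\cdot\xi)^2\}}.
\]
If $|\lambda|>|c|^2$, the form in braces is positive definite, and
completing the square gives (c). If $|\lambda|=|c|^2$, it is
semidefinite with kernel $\mathbb{R}c$, on which the linear term is
not zero. This gives (b). Finally, $\psi^2$ is quadratic in (b) and
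(c), so \eqref{tau} holds there with $\tau=-\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:multi} and
Corollary~\ref{coro:gap}]
Clearly (ii) implies (i). Steps 1 and 2 derive (iii) from either (i)
or the assumption that $d=2$ and $\dim\mathcal{U}_3>6$. Step 3 derives
(ii) from (iii). Together these prove both statements.

Under either assumption, Lemmas~\ref{lemm:third} and
\ref{lemm:symbol} give the following principle. If an operator of
order at most $k\in\{1,2,3\}$ agrees with $C$ on the local solutions of
$Lf=0$, then its part of order $k$ is divisible by $A$ at every point.

\smallskip

{\it Step 1: reduction of $C$.}
The principle with $k=3$ gives \eqref{trace}, so
Lemma~\ref{lemm:quadric} applies. Put $W=w_k\partial^k$ and
$\kappa=-\lambda/\tau$, and take inner products of one-forms with
$g^{ij}$. We have $\partial_iw_j=w_iw_j+\kappa g_{ij}$. From this and
\eqref{trace},
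\begin{align*}
  Xg_{ij}&=\langle w,a\rangle g_{ij}+w_ia_j+w_ja_i,\\
  Wg_{ij}&=\langle w,w\rangle g_{ij}+2w_iw_j,\\
  g^{kl}\partial_k\partial_lg_{ij}
  &=\{2\langle w,w\rangle+(d+2)\kappa\}g_{ij}+(2d+8)w_iw_j.
\end{align*}
By \eqref{AX}, $2A=g^{kl}\partial_k\partial_l-(d+2)W$. Therefore
\[
  (W-A)g_{ij}=\nu g_{ij}, \qquad
  \nu:=\frac{d+2}{2}(\langle w,w\rangle-\kappa).
\]
Let $Lf=0$, that is, $g_{ij}f^{ij}=-2a_if^i$. Applying $W$ to this
equation gives
\[
  \frac{1}{3}S_{ijk}f^{ijk}=w_kg_{ij}f^{ijk}
  =-(Wg_{ij})f^{ij}-2w_ia_jf^{ij}-2(Wa_i)f^i.
\]
On substitution into \eqref{C}, the terms $w_ia_jf^{ij}$ cancel and we
find
\begin{equation}\label{reduced}
  2Cf=(\partial_i\partial_j\tilde{l})f^{ij}
  +\{(L+W)a_i+(\langle w,a\rangle-\nu)a_i\}f^i.
\end{equation}

\smallskip

{\it Step 2: the penalty.}
The principle with $k=2$ shows that $\partial_i\partial_j\tilde{l}$ is
a multiple of $g_{ij}$. By \eqref{hess}, $a=\alpha+\beta\eta$ with
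$\alpha\in\mathbb{R}^d$ and $\beta\in\mathbb{R}$. The first term of
\eqref{reduced} is now $-2\beta a_if^i$, and $(L+W)a=\beta(a+w)$. The
principle with $k=1$ gives
\begin{equation}\label{final}
  \beta(w-a)+(\langle w,a\rangle-\nu)a=0.
\end{equation}

In (a), $w=0$ and $\nu=0$, so $\beta=0$. In (b) and (c), $w=\eta/\tau$
and $\kappa=1/\tau$. Direct differentiation gives
\begin{align*}
  {\rm (b)}\quad &g^{ij}w_j=\tau\delta^i_1,
  &\langle w,a\rangle&=\tau a_1, &\nu&=0;\\
  {\rm (c)}\quad &g^{ij}w_j=\frac{\tau\xi^i}{\delta^2},
  &\langle w,a\rangle&=\frac{\tau\,\xi\cdot a}{\delta^2},
  &\nu&=-\frac{(d+2)\tau}{2\delta^2}.
\end{align*}
Suppose $\beta\neq0$. Then \eqref{final} makes $a$, and hence $\alpha$,
parallel to $\eta$ on an open set. Since $d\ge2$, $\alpha=0$. Recall
that $\eta_1=1/\tau$ in (b) and $\eta=\xi/\tau$ in (c). After removal
of the factor $\beta\eta$, \eqref{final} reads $1/\tau=0$ in (b) and
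\[
  \frac{1}{\tau}+\frac{(d+2)\tau}{2\delta^2}
  -\frac{\beta\tau^2}{\delta^2}=0
\]
in (c). Neither can hold on an open set. So $\beta=0$, and
\eqref{final} says that $\alpha=0$ or $\langle w,\alpha\rangle\equiv\nu$.
This gives $\alpha_1=0$ in (b) and $\alpha=0$ in (c), which is (iii).

\smallskip

{\it Step 3: the mean value property.}
Assume (iii), and define
\[
  y=\xi\ \text{ in (a)}, \qquad y=(\tau,\xi')\ \text{ in (b)}, \qquad
  y=(\tau,\xi)\ \text{ in (c)}.
\]
This identifies $\Xi$ with an open subset of $\mathbb{R}^d$ in (a) and
(b), and of the sphere of radius $\delta$ in $\mathbb{R}^{d+1}$ in (c).
Let $\bar{g}$ be the Euclidean or the round metric, with volume
$d\bar{v}$, gradient $\bar{\nabla}$, and Laplacian $\bar{\Delta}$. Using
$\xi^1=-|y|^2/2$ in (b) and $|y|=\delta$ in (c), we obtain in all three
cases
\begin{equation}\label{round}
  D(\xi,\zeta)=\frac{|y(\zeta)-y(\xi)|^2}{2\tau(\xi)}, \qquad
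  d\xi\propto\tau\,d\bar{v}.
\end{equation}
So a small ball $B_r(\xi)$ is a $\bar{g}$-geodesic ball centered at
$\xi$, and $g=\bar{g}/\tau$.

Put $\omega=\tau e^{\tilde{l}}$. This is $e^{\alpha\cdot y}$ in (a),
$y^1e^{\alpha'\cdot y'}$ in (b), and $y^1$ in (c). Hence
$\bar{\Delta}\omega=\mu\omega$ with $\mu=|\alpha|^2$, $|\alpha'|^2$, and
$-d/\delta^2$, respectively. By \eqref{AX} and \eqref{round},
\[
  2Lf=e^{-2\tilde{l}}\partial_i(e^{2\tilde{l}}g^{ij}\partial_jf)
  =\frac{\tau}{\omega^2}\,{\rm div}_{\bar{g}}(\omega^2\bar{\nabla}f)
  =\frac{\tau}{\omega}(\bar{\Delta}-\mu)(\omega f).
\]
Let $Lf=0$ near $\xi$. Then $h=\omega\{f-f(\xi)\}$ satisfies
$\bar{\Delta}h=\mu h$ and $h(\xi)=0$. Its average over the rotations
about $\xi$ is a smooth radial solution of the same equation. Such a
solution is determined by its value at the center, so it is zero.
Since $\tilde{l}$ is linear in $\xi$,
\[
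  \int_{B_r(\xi)}\{f(\zeta)-f(\xi)\}e^{a(\xi)\cdot\zeta}d\zeta
  \propto\int_{B_r(\xi)}h\,d\bar{v}=0
\]
for small $r$. Theorem~\ref{theo:mean} now gives (ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aro57}
Aronszajn, N. (1957). A unique continuation theorem for solutions of
elliptic partial differential equations or inequalities of second
order. {\it J. Math. Pures Appl.} {\bf 36}, 235--249.

\bibitem{Ax71}
Ax, J. (1971). On Schanuel's conjectures.
{\it Ann. of Math.} {\bf 93}, 252--268.

\bibitem{Bar97}
Barndorff-Nielsen, O. E. (1997). Normal inverse Gaussian distributions
and stochastic volatility modelling.
{\it Scand. J. Statist.} {\bf 24}, 1--13.

\bibitem{BB83}
Barndorff-Nielsen, O. and Bl{\ae}sild, P. (1983). Reproductive
exponential families. {\it Ann. Statist.} {\bf 11}, 770--782.

\bibitem{Fir93}
Firth, D. (1993). Bias reduction of maximum likelihood estimates.
{\it Biometrika} {\bf 80}, 27--38.

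\bibitem{GT01}
Gilbarg, D. and Trudinger, N. S. (2001). {\it Elliptic Partial
Differential Equations of Second Order.} Springer.

\bibitem{Hal45}
Haldane, J. B. S. (1945). On a method of estimating frequencies.
{\it Biometrika} {\bf 33}, 222--225.

\bibitem{Har65}
Hartigan, J. A. (1965). The asymptotically unbiased prior distribution.
{\it Ann. Math. Statist.} {\bf 36}, 1137--1152.

\bibitem{HM20}
Hirose, M. Y. and Mano, S. (2020). Asymptotic bias reduction of maximum
likelihood estimates via penalized likelihoods with differential
geometry. arXiv:2011.14747.

\bibitem{McC96}
McCullagh, P. (1996). M\"obius transformation and Cauchy parameter
estimation. {\it Ann. Statist.} {\bf 24}, 787--808.

\bibitem{MZ02}
Meng, X.-L. and Zaslavsky, A. M. (2002). Single observation unbiased
priors. {\it Ann. Statist.} {\bf 30}, 1345--1375.

\bibitem{MY24}
Miyata, Y. and Yanagimoto, T. (2024). Priors for reducing asymptotic
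bias of the posterior mean. arXiv:2409.19673.

\bibitem{Mor82}
Morris, C. N. (1982). Natural exponential families with quadratic
variance functions. {\it Ann. Statist.} {\bf 10}, 65--80.

\bibitem{NS94}
Nomizu, K. and Sasaki, T. (1994). {\it Affine Differential Geometry.}
Cambridge University Press.

\bibitem{Rit50}
Ritt, J. F. (1950). {\it Differential Algebra.}
American Mathematical Society.

\bibitem{SMK24}
Sakai, M., Matsuda, T. and Kubokawa, T. (2024). Priors for second-order
unbiased Bayes estimators. arXiv:2412.19187.

\bibitem{Vol26}
Volkov, O. (2026). Sharp simultaneous asymptotic expansions for
sample-mean operators from natural exponential families.
arXiv:2611.28165.

\bibitem{WMI56}
Washio, Y., Morimoto, H. and Ikeda, N. (1956). Unbiased estimation
based on sufficient statistics.
{\it Bull. Math. Statist.} {\bf 6}, 69--93.

\bibitem{Wil50}
Willmore, T. J. (1950). Mean value theorems in harmonic Riemannian
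spaces. {\it J. London Math. Soc.} {\bf 25}, 54--57.

\bibitem{Yan26}
Yano, S. (2026). Invariant measures as estimators: second-order
stochastic expansions and bias reduction. arXiv:2609.39355.

\end{thebibliography}

\end{document}
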